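# An Armijo-type Line Search that Accelerates the PRP and Conjugate Descent Methods under Hölder Continuous Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give one Armijo-type line search for a class of nonlinear conjugate gradient methods that contains the original Polak-Ribière-Polyak method and the conjugate descent method. The directions are never restarted or modified, every step reduces the objective, and the stepsizes are bounded away from zero. If the objective is bounded below and has a Lipschitz gradient, the whole sequence of gradients tends to zero. Suppose in addition that the Hessian is Hölder continuous with exponent $\nu\in(0,1]$, and that an upper bound for the Lipschitz constant of the gradient is known. Then an iterate with gradient norm at most $\varepsilon$ is reached within $O(\varepsilon^{-(4+3\nu)/(2+2\nu)})$ evaluations. The line search does not use $\nu$, $\varepsilon$ or the Hölder constant. For $\nu=1$ the bound is $O(\varepsilon^{-7/4})$, the optimal dimension-free order for deterministic first-order methods.

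**Key words:** unconstrained optimization, conjugate gradient method, line search, global convergence, worst-case complexity.

**AMS classification:** 65K05, 90C26, 90C60.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ is continuously differentiable, with gradient $g$, and need not be convex. Conjugate gradient methods generate

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k}=-g_{k}+\beta_{k}d_{k-1}\quad(k\ge2),\tag{1.2}$$

where $g_k=g(x_k)$. The Polak-Ribière-Polyak (PRP), conjugate descent (CD) and Liu-Storey (LS) choices of $\beta_k$ are

$$\beta_k^{PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2},\qquad \beta_k^{CD}=\frac{\|g_k\|^2}{-d_{k-1}^Tg_{k-1}},\qquad \beta_k^{LS}=\frac{g_k^T(g_k-g_{k-1})}{-d_{k-1}^Tg_{k-1}}.\tag{1.3}$$

All norms are Euclidean or spectral.

Powell [16] showed that the PRP method can fail with exact line searches. Gilbert and Nocedal [7] proved convergence for the truncated formula $\max\{0,\beta_k^{PRP}\}$, whereas Grippo and Lucidi [8] kept the formula and changed the line search. Dai [4] backtracked from the unit step until

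$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k\tag{1.4}$$

and

$$0\ne g_{k+1}^Td_{k+1}\le-\sigma_2\|d_{k+1}\|^2.\tag{1.5}$$

His Theorem 2.9 gives $\lim\|g_k\|=0$ for the original PRP method. With a second line search he obtained $\liminf\|g_k\|=0$ for the Fletcher-Reeves and CD methods and, on bounded level sets, for the truncated PRP method.

The search (1.4)–(1.5) may need order $\varepsilon^{-2}$ iterations to reach $\|g_k\|\le\varepsilon$, however smooth $f$ is. Indeed, where $f$ is linear with slope $2\varepsilon$, one iteration reduces $f$ by at most $4\varepsilon^2/\sigma_2$. The nonconvex bounds for the restarted conjugate gradient methods in [3, 15] are also no better than $O(\varepsilon^{-2})$.

Other first-order methods are faster when the Hessian is Lipschitz continuous. The order $\varepsilon^{-7/4}$ was reached up to a logarithm in [2], and without it in [11]. Zhou [18] proved that deterministic first-order methods cannot improve this order in unrestricted dimension. Marumo and Takeda [14] obtained the exponent $(4+3\nu)/(2+2\nu)$ for Hölder Hessians with a restarted heavy-ball method.

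The closest work concerns steepest descent with Lipschitz Hessians. He and Jiang [9] obtained $O(\varepsilon^{-7/4})$ by the choice of stepsizes alone, and Liu, Zeng and Zhang [12] obtained a nearly optimal bound with a monotone rule. Unknown smoothness constants are treated in [13]. These results do not cover (1.2). The PRP method can imitate steepest descent if one inserts steps whose sizes tend to zero, but this gives up the lower bound on $\alpha_k$ that [4] provides. In the CD method, $\beta_k$ stays near $1/2$ however short the steps are.

In this paper we construct a sequence of trial stepsizes whose acceleration is stable under memory terms of fixed size that may vary arbitrarily from step to step. It gives one line search for the PRP, truncated PRP, CD and LS methods, and for every choice of $\beta_k\in[0,2/3]$.

- Under the assumption of [4, Theorem 2.9], all these methods satisfy (1.4), (1.5) with $\sigma_2=1/8$, $\inf\alpha_k>0$ and $\lim\|g_k\|=0$ (Theorem 2.3).
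- If the Hessian is Hölder continuous and a bound for its norm is known, they need $O(\varepsilon^{-(4+3\nu)/(2+2\nu)})$ evaluations (Theorem 2.8).

Several ingredients are borrowed. Chebyshev stepsizes are due to Young [17], and their binary ordering to Lebedev and Finogenov [10]; see also [1]. Stabilizing a long step by shorter ones is known for stiff differential equations [5, 6], and shorter sequences are also inserted around long steps in [9]. The subtraction of a constant forcing term in Lemma 2.6 is a standard device from parabolic regularity theory.

## 2. Main results

We assume that $g_1\ne0$, and begin with the trial stepsizes. A *word* $V$ is a finite list of positive numbers, with length $|V|$ and sum $\sigma(V)$. Products of words denote concatenation. Let $\omega\in(0,1/100]$ be the absolute constant fixed in Lemma 2.5, and let $J(p)$ consist of $\lceil p\rceil$ copies of $\omega$. Put

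$$m(\ell,s)=\max\{0,\ \ell-15-\lfloor\min(\ell,s)/4\rfloor\}.$$

For nonnegative integers $\ell,s,m,j$ and $\mu\in(0,1]$, define recursively

$$\begin{aligned}
&K_0=J(12/\omega),\qquad Z_m=K_mK_{m-1}\cdots K_0,\\
&W(0,\mu,s)=J(p)\,(1/\mu)\,J(p)\,K_0,\qquad p=2\log_2\frac1{\omega\mu},\\
&W(\ell,\mu,s)=W(\ell-1,a,s)\,Z_{m(\ell,s)}\,W(\ell-1,1-a,s+1),\qquad a=\frac{1-\sqrt{1-\mu}}2\quad(\ell\ge1),\\
&B_j=Z_{m(j,0)}W(j,1,0),\qquad K_{m+1}=K_m(B_mB_{m-1}\cdots B_0)^{72}.
\end{aligned}\tag{2.1}$$

The words $K_m$ are prefixes of one infinite sequence $h_1,h_2,\dots$, which does not depend on $f$ and satisfies $h_i\ge\omega$.

We call $Z_m$ a *damping word* and $W(0,\mu,s)$ a *leaf*. The entry $1/\mu$ is the *main step* of the leaf, and the first $J(p)$ is its *lead-in*. The *weight* of $W(\ell,\mu,s)$ is $\varpi=4^\ell/\mu$. Since $4a(1-a)=\mu$ and $a\le1/2$, its two halves have weights $(1-a)\varpi$ and $a\varpi$, and $a\varpi\le\min\{\varpi/2,4^\ell\}$.

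The trial steps will be scaled by the numbers

$$\zeta_1=1,\qquad \zeta_k=1+\beta_k\zeta_{k-1}.$$

**Line Search (C).** *Choose $\lambda,\delta\in(0,1)$, $0<\theta\le\min\{1/10,1-\delta\}$ and $\tau>0$, and put $\theta_1=\lambda\theta/4$. Initially $i=1$ and $\bar g=g_1$. At iteration $k$ take*

$$\alpha_k=\tau h_i\lambda^{m_k}/\zeta_k,\tag{2.2}$$

*where $m_k\ge0$ is the least integer for which (1.4) holds and*

$$\|g_{k+1}-g_k\|\le\theta\|g_k\|.\tag{2.3}$$

*If $m_k>0$ or $\|g_{k+1}-\bar g\|>\theta_1\|\bar g\|$, set $i=1$ and $\bar g=g_{k+1}$. Otherwise increase $i$ by one.*

The iterations between two successive resets of $i$ form a *cycle*. A reset affects only the trial stepsize. We treat the methods with the following property.

**Property (M).** *Whenever (2.3) holds at all iterations before $k$, one has $3/5\le\zeta_k\le3$.*

The first assumption on $f$ is the one used in [4].

**Assumption 2.1** *The function $f$ is bounded below, and $g$ is Lipschitz continuous with constant $L$ on a neighborhood of $\{x:f(x)\le f(x_1)\}$.*

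**Lemma 2.2** *Put $D_k=-d_k/\zeta_k$ and $w_k=D_k-g_k$. If the method has Property (M) and its steps satisfy (2.3), then*

$$w_{k+1}=b_k\,[\,w_k-(g_{k+1}-g_k)\,],\qquad |b_k|\le\tfrac23,\qquad\|w_k\|\le3\theta\|g_k\|,\tag{2.4}$$

*where $b_k=1-1/\zeta_{k+1}$. Property (M) holds for the CD and LS methods, for every method with $|\beta_k|\le|\beta_k^{PRP}|$, and for every method with $0\le\beta_k\le2/3$.*

**Proof** By (1.2), $D_{k+1}=(1-b_k)g_{k+1}+b_kD_k$, which is the recursion in (2.4). The bounds on $\zeta_{k+1}$ give $|b_k|\le2/3$. Since $w_1=0$, induction gives $\|w_{k+1}\|\le\frac83\theta\|g_k\|\le3\theta\|g_{k+1}\|$.

For the last assertion, suppose that $\zeta_1,\dots,\zeta_{k-1}\in[3/5,3]$. The argument above then gives $g_{k-1}^TD_{k-1}\ge0.7\|g_{k-1}\|^2$. Hence $\zeta_k-1=\beta_k\zeta_{k-1}$ lies in $[0,1.21/0.7]$ for CD, and has modulus at most $0.11/0.7$ for LS. It has modulus at most $0.33$ in the third case, and lies in $[0,2]$ in the fourth. □

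**Theorem 2.3** *Let Assumption 2.1 hold, and let a method (1.2) with Property (M) use line search (C) with any $\tau>0$. Then every search terminates,*

$$\alpha_k\ge\frac13\min\Big\{\tau\omega,\frac{\lambda\theta}{2L}\Big\},\qquad -g_k^Td_k\ge\max\Big\{\frac25\|g_k\|^2,\frac18\|d_k\|^2\Big\},\tag{2.5}$$

*and $\sum_k\|g_k\|^2<\infty$. In particular, $\lim\|g_k\|=0$.*

**Proof** By (2.4), $g_k^TD_k\ge0.7\|g_k\|^2$ and $\|D_k\|\le1.3\|g_k\|$. This gives the second inequality in (2.5). As long as the segment from $x_k$ to $x_k-tD_k$ lies in the level set,

$$f(x_k-tD_k)-f(x_k)\le-tg_k^TD_k+\tfrac12Lt^2\|D_k\|^2 .$$

For $0<t\le\theta/(2L)$ the right side is at most $-\delta tg_k^TD_k<0$. By continuity, the segment stays in the level set for all such $t$, and both (1.4) and (2.3) hold there. Thus $\alpha_k\zeta_k\ge\min\{\tau\omega,\lambda\theta/(2L)\}$. Summing (1.4) completes the proof. □

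The complexity bound requires three lemmas on the sequence $\{h_i\}$. From now on $\nu\in(0,1]$ is fixed, and $C,c$ denote positive constants that depend only on $\lambda,\delta,\theta,\nu$.

**Lemma 2.4** *We have $2^m\le|K_m|\le C2^m$, $4^m\le\sigma(K_m)\le C4^m$ and $\sigma(W(\ell,\mu,s))\le C\varpi$. Consequently*

$$h_1+\dots+h_r\le Cr^2\quad(r\ge1),\qquad h_1+\dots+h_{r-1}\ge cr^2\quad(r\ge2).\tag{2.6}$$

**Proof** Expand $W(\ell,\mu,s)$ into its $2^\ell$ leaves and the damping words between them. By induction, the main steps of these leaves have sum $\varpi$ and product $4^{2^\ell-1}/\mu$. So the leaves and the words $Z_0$ contain at most $C(2^\ell+\log(1/\mu))$ entries, and their sum is at most $C\varpi$.

At depth $k$ in the expansion of $W(j,1,0)$ there are $\binom ks$ words with label $s$. Therefore the damping words $Z_m$ of $B_j$ with $m\ge1$ satisfy

$$\sum2^m\le2^{j-15}+2^{j-14}\Big[\sum_{k\ge0}\Big(\frac{1+2^{-1/4}}2\Big)^k+\sum_{\ell\ge1}2^{-\ell/4}\Big]\le19\cdot2^{j-14}.$$

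They also satisfy $\sum4^m\le3\cdot4^{j-15}$. If $|K_{m'}|\le N2^{m'}$ for all $m'<m$, it follows that

$$|K_m|\le|K_0|+144\,(C+38\cdot2^{-14}N)\,2^m\le N2^m,$$

provided that $N$ is large. The same induction gives $\sigma(K_m)\le C4^m$. The damping words of $W(\ell,\mu,s)$ then have total sum at most $C\sum_k2^k4^{\ell-k}\le C\varpi$. The lower bounds are immediate from (2.1), and (2.6) follows by placing $r$ between two successive lengths $|K_m|$. □

Suppose for the moment that $f$ is quadratic. By (2.4), a step $\tau h/\zeta_k$ acts on the components of $(g_k,w_k)$ belonging to a Hessian eigenvalue $z/\tau$ through the matrix

$$S(h,b)=\begin{pmatrix}1-hz&-hz\\ bhz&b(1+hz)\end{pmatrix},\qquad \|S(h,b)-\mathrm{diag}(1,b)\|\le2h|z|.\tag{2.7}$$

Attach an arbitrary $b\in[-2/3,2/3]$ to each entry of a word $V$. Let $S_V$ be the product of the matrices (2.7), with the first entry acting first. We call $\|S_V\|$ the *norm* of $V$, and write $\varphi_m=(1+3\cdot4^mz)^{-2}$.

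**Lemma 2.5** *If $\omega$ is a sufficiently small absolute constant, the following hold for all $z\in[0,1]$ and all choices of the numbers $b$.*

*(i) The norm of $W(\ell,\mu,s)$ is at most $\max\{1,\varpi z\}$, and also at most $\max\{1,1/\mu-1\}$. Its prefixes have norm at most $\max\{1,\varpi z\}+2\varpi z$.*

*(ii) The words $K_m$ and $Z_m$ have norm at most $\varphi_m$, and their prefixes have norm at most $1$. A prefix of $K_{m+1}$ that contains $K_m$ has norm at most $\varphi_m^{1/2}$.*

*(iii) In any word in (2.1), the part following an entry that is not in a lead-in has norm at most $1$. In $K_m$, the part following any entry has norm at most $1+2\cdot4^mz$.*

**Proof** In this proof the constants are absolute and independent of $\omega$. Let $x=hz\le1/100$. For scalars $G,w$,

$$\|S(h,b)(G,w)^T\|^2\le(1-\tfrac32x+4x^2)G^2+(\tfrac89+2x+4x^2)w^2\le(1-x)(G^2+w^2).$$

Thus

$$\|S(h,b)\|\le e^{-hz/2}\qquad(0\le h\le\omega),\tag{2.8}$$

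which proves (ii) for $K_0$. By (2.7), (2.8) and induction on the length, the second row and the second column of $S_{J(p)}$ have norm at most $(2/3)^p+6\omega z$.

Put $u_0=z$ and $u_{\ell+1}=4u_\ell(1-u_\ell)$. If $z=\sin^2\vartheta$ with $0\le\vartheta\le\pi/2$, then $u_\ell=\sin^2(2^\ell\vartheta)\le\min\{1,4^\ell z\}$. We argue by induction along (2.1), adding the assertion that, for $W=W(\ell,\mu,s)$ and $m=m(\ell,s)$,

$$S_W=PX+Y,\qquad P=1-\frac{u_\ell}\mu,\qquad\|X\|\le\varphi_m,\qquad\|Y\|\le C_0\,\omega\,\varphi_m2^\ell z\max\{1,\varpi z\}.\tag{2.9}$$

First we show that (2.9) implies the two bounds on $\|S_W\|$ in (i). The number $|P|$ obeys both bounds, and

$$\max\{1,\varpi z\}\le2(1+4^\ell z)\max\{1,1/\mu-1\}.$$

It therefore suffices that $\varphi_m[1+2C_0\omega(2^\ell z+8^\ell z^2)]\le1$. This holds for small $\omega$, because $4^m\ge4^{-15}8^{\ell/2}$.

For a leaf with main step $h$, write

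$$S(h,b)=(1-hz)\,\mathrm{diag}(1,b)+hz\begin{pmatrix}0&-1\\ b&2b\end{pmatrix}.$$

The last matrix has a zero in position $(1,1)$, and $(2/3)^p\le\omega/h$. Multiplying the second term by the two matrices $S_{J(p)}$ thus leaves a norm of at most $Chz(\omega/h+\omega z)$. The final word $K_0$ supplies the factor $\varphi_0$. This proves (2.9) for $\ell=0$ and fixes $C_0$. The prefix bound for a leaf follows from (2.7) and (2.8).

For $\ell\ge1$, let the subscripts $1,2$ refer to the two halves of $W$, and let $Z$ be the damping word between them. Then $P=P_1P_2$ and

$$S_W=P\,X_2S_ZX_1+P_1Y_2S_ZX_1+S_2S_ZY_1 .$$

Here $\|S_2\|\le1$ because $1-a\ge1/2$. Both $|P_1|$ and $\|S_1\|$ are at most $\min\{1/a,\max\{1,\varpi z\}\}$. Hence each of them, multiplied by $\max\{1,a\varpi z\}$, is at most $\max\{1,\varpi z\}$. This proves (2.9). Together with $2a\varpi z\|S_1\|\le2\varpi z$, it also proves the prefix bound in (i).

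By (i) and (2.9),

$$\|S_{B_j}\|\le\min\big\{1,\ 1-u_j+C\omega2^{-j}\min\{1,4^jz\}\big\}.$$

Put $\psi=\min\{1,4^mz\}$. We claim that $\prod_{j\le m}(1-u_j)\le1-\psi/3$. If $4^mz\ge1/2$, the product equals $u_{m+1}/(4^{m+1}z)\le1/2$. Otherwise $2^m\vartheta\le\pi/2$, so $u_m\ge4^mz/3$. This proves the claim.

For small $\omega$, the norm of $B_m\cdots B_0$ is therefore at most $1-\psi/4$. Since

$$(1-\psi/4)^{72}\le e^{-18\psi}\le\varphi_{m+1}/\varphi_m,$$

we get $\|S_{K_{m+1}}\|\le\varphi_{m+1}$. The prefixes of $B_j$, $j\le m$, have norm at most $1+3\cdot4^mz$. This gives the rest of (ii).

For (iii), the part following an entry outside the lead-ins is a product of entries $\omega$ and of complete words $K_m$, $Z_m$, $B_j$ and $W(\ell,\mu,s)$ with $\mu\ge1/2$. Each factor has norm at most $1$. An entry in a lead-in is followed by some entries $\omega$, then by one main step $h\le4^m$, and then by such a product. □

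The next lemma allows the Hessian to vary and to be indefinite. It shows that a substantial change of the gradient within a cycle must increase a certain quadratic form.

**Lemma 2.6** *Let $A$ be symmetric with $\|A\|\le1$, and let $\Pi_+$, $\Pi_-$ be its spectral projections for $[0,1]$ and $[-1,0)$. Put*

$$\Psi(G,w)=\|\Pi_-G\|^2-\|\Pi_+G\|^2-\|w\|^2 .$$

*Let $h_i'=h_i$ for $i<r$, $0<h_r'\le h_r$, $T\ge h_1+\dots+h_r$ and $\kappa=\eta/T$. Suppose that, for $1\le i\le r$,*

$$D_i=G_{i-1}+w_i,\qquad y_i=G_i-G_{i-1}=-h_i'(A+E_i)D_i,\qquad w_{i+1}=b_i(w_i-y_i).\tag{2.10}$$

*Suppose also that $\|G_i\|\le2$, $\|w_i\|\le1$ and $|b_i|\le2/3$ for all indices, and that*

$$\|E_i\|\le\kappa,\qquad\|E_i-E_j\|\le\kappa\Big(\frac{h_i+\dots+h_j}{T}\Big)^\nu\quad(i<j).\tag{2.11}$$

*If $\eta\le c$, then*

$$\Psi(G_r,w_{r+1})-\Psi(G_0,w_1)\ge c\|G_r-G_0\|^2-C\eta.\tag{2.12}$$

**Proof** Write $e_i=E_iD_i$, so that $\|e_i\|\le3\kappa$. Put $v_i=y_i-w_i=G_i-D_i$ and $t=\sum_{i\le r}h_i'$.

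*Step 1: negative eigenvalues.* For a fixed vector $D^*$, let $Q_i=\|\Pi_-(G_i-D^*)\|^2-\|\Pi_-w_{i+1}\|^2$. Expanding the squares gives

$$Q_i-Q_{i-1}=(1-b_i^2)\|\Pi_-v_i\|^2+2(D_i-D^*)^T\Pi_-y_i .\tag{2.13}$$

Take $D^*=0$, and consider the coordinate along one eigenvector with eigenvalue $-a<0$, keeping the same notation. Put

$$I=\sum_i\big[(1-b_i^2)v_i^2+2h_i'aD_i^2\big],\qquad N=2\sum_ih_i'|D_ie_i|,\qquad e=\sum_ih_i'|e_i| .$$

Then $Q_r-Q_0\ge I-N$, and the total variation of $Q_i$ is at most $I+N$.

If $at\le1$, the Cauchy-Schwarz inequality gives $|G_r-G_0|\le\sqrt I+e$. If $at>1$, some $j$ has $D_j^2\le I$. Then $Q_j\le(D_j+v_j)^2\le CI$, so $Q_0,Q_r\le CI+N$. Moreover $w_{r+1}^2\le v_r^2\le CI$, and $|w_1|\le|v_1|+|y_1|\le C\sqrt I+e$ because $h_1'a\le1$.

In both cases $(G_r-G_0)^2\le C(I+N+e^2)$. Over all coordinates, $\sum N\le18\eta$ and $\sum e^2\le9\eta^2$. Returning to vectors, we obtain

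$$Q_r-Q_0\ge c\|\Pi_-(G_r-G_0)\|^2-C\eta\qquad(D^*=0).\tag{2.14}$$

*Step 2: an error bound for the other eigenvalues.* Put $\xi_i=(\Pi_+G_i,\Pi_+w_{i+1})$ and $\chi_i=(-1,b_i)^T$. Let $S_{i,j}$ be the product of the matrices $S(h_l',b_l)$ for $i<l\le j$. We regard it as a function of $z$, or as an operator with $A$ in place of $z$. Since $S(h,b)$ is affine in $h$, the prefix bounds of Lemma 2.5 remain valid when the last step is shortened. By (2.10),

$$R(p,j):=\xi_j-S_{p,j}\xi_p=\sum_{p<i\le j}h_i'\,S_{i,j}\chi_i\,\Pi_+e_i .\tag{2.15}$$

We claim that there is a constant $\Lambda\ge1$ with the following property. If $\Lambda\eta\le1$ and a copy of $K_m$ begins at position $p+1$, then

$$\|R(p,j)\|\le\Lambda4^m\kappa\quad\text{for every position $j\le r$ in this copy.}\tag{2.16}$$

For $m=0$ this follows from (2.8). Let $m\ge1$, and assume (2.16) for all smaller orders. The constants in Steps 2–4 do not depend on $\Lambda$.

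The word $K_m$ consists of $K_0$ followed by words $B_l$ with $l<m$. Each $B_l$ alternates between damping words and leaves. Call one such damping word $Z_{m'}$, together with the next lead-in and main step, a *unit*. Here $m'<m$.

Since $m'=m(\ell,s)\ge3\ell/4-15$ and the main step is at most $4^\ell$, the sum $t_0$ of the lead-in is at most $C(1+m')$. Suppose that the factor $K_l$ of $Z_{m'}$ begins at position $p'+1$. The induction hypothesis, Lemma 2.5(ii) and (2.8) give

$$\|R(p',j)\|\le\big[\tfrac43\Lambda4^{l}+C(1+m')\big]\kappa\tag{2.17}$$

for all $j\in(p',r]$ that precede the main step of the unit.

*Step 3: the error produced by a unit.* Let a unit occupy the positions $p+1,\dots,q+1$, where $q+1\le r$, and put $\alpha=h_{q+1}'$. We show that

$$\|R(p,q+1)\|\le C(4^{m'}+\alpha)\kappa .\tag{2.18}$$

For $p<i\le q+1$, set $t_i=1+h_i+\dots+h_q$ and $x_i=t_i/4^{m'}$. On the factor $K_l$ of $Z_{m'}$, the number $t_i$ is comparable to $4^l+t_0$. Each factor has more than eight entries. Hence

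$$1\le x_{p+1}\le C,\qquad t_{i-k}\le C(6/5)^kt_i\quad(0\le k<i-p).\tag{2.19}$$

For $i$ in a factor $K_l$ with $l\ge1$, Lemma 2.5 and (2.8) give

$$\|S_{i,q}\|\le(1+2\cdot4^lz)\,\varphi_{l-1}\,e^{-t_0z/2}.$$

For $i$ in the factor $K_0$ or in the lead-in we use (2.8) alone. In all cases, uniformly in $z\in[0,1]$,

$$\|S_{i,q}\|\le C,\qquad z\|S_{i,q}\|\le C/t_i\qquad(p<i\le q).\tag{2.20}$$

Using (2.20) directly in (2.15) would lose a logarithm. To avoid this, we compare $D_i$ with $D^*=D_{q+1}$.

Consider first the range of $\Pi_+$. Let $l$ be the least integer with $16^l\ge16\,t_i4^{m'}$, and suppose that $l\le m'$. If $i$ lies in a factor $K_{l'}$ with $l'\ge1$, then $t_i\ge4^{l'-1}$, so $l>l'$. Also $l\ge1$. Thus the factor $K_l$ ends before position $i$.

Let this factor begin at $p'+1$. For $i-1\le j\le q$, Lemma 2.5(ii) gives $\|AS_{p',j}\xi_{p'}\|\le C4^{-l}$. By (2.7), the first component of $S_{p',j}\xi_{p'}$ varies by at most $Ct_i4^{-l}$ over this range. From (2.17) and $\Lambda4^{m'}\kappa\le\Lambda\eta\le1$ we get

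$$\|\Pi_+(G_{i-1}-G_q)\|\le C(t_i4^{-l}+4^{l-m'})\le Cx_i^{1/2}.$$

If $l>m'$, the last bound is trivial, because $x_i>1/16$. In particular, $\|\Pi_+y_i\|\le Cx_i^{1/2}$ for $p<i\le q$. The recursion for $w_i$ and (2.19) now give $\|\Pi_+w_i\|\le Cx_i^{1/2}$ for $p<i\le q+1$. Therefore

$$\|\Pi_+(D_i-D^*)\|\le Cx_i^{1/2}.\tag{2.21}$$

Now consider the range of $\Pi_-$. Since $\|y_{q+1}\|\le4$, we have $\|AD^*+e_j\|\le\kappa':=4/\alpha+6\kappa$ for every $j$. Put

$$X_i=\max_{i\le j\le q}\|\Pi_-(D_j-D^*)\|,\qquad U_i^2=\sum_{j=i}^{q+1}\|\Pi_-w_j\|^2 .$$

With the present $D^*$ we have $Q_q=0$. For $i\le j\le q$, the first term on the right of (2.13) at index $j$ is at least $\frac54\|\Pi_-w_{j+1}\|^2$, and the second is at least $-2h_j\kappa'X_i$. Summing over $j$ gives

$$\|\Pi_-(G_{i-1}-D^*)\|^2+\tfrac94U_{i+1}^2\le U_i^2+2\kappa't_iX_i .$$

The sequences $X_i,U_i,t_i$ are nonincreasing, so $X_i\le2U_i+(2\kappa't_iX_i)^{1/2}$. It follows that

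$$X_i\le4U_i+2\kappa't_i,\qquad U_{i+1}\le\tfrac23U_i+3\kappa't_i .$$

Since $U_{p+1}\le1+U_{p+2}$, we also have $U_{p+1}\le3+9\kappa't_{p+1}$. Iterating and using (2.19), we obtain

$$X_i\le C(x_i+\kappa't_i)\le C(x_i+t_i/\alpha).\tag{2.22}$$

Put $e^*=E_qD^*$. By (2.11), (2.21) and (2.22),

$$\|e_i-e^*\|\le C\kappa\,(x_i^\nu+x_i^{1/2}+t_i/\alpha).$$

The contribution of $e^*$ to $AR(p,q)$ telescopes, because

$$\sum_{p<i\le q}h_iz\,S_{i,q}\chi_i=(S_{p,q}-I)(1,0)^T.$$

This vector has norm at most $2$. By (2.20) and comparison of the sum with an integral,

$$\|AR(p,q)\|\le6\kappa+C\kappa\sum_{p<i\le q}\frac{h_i}{t_i}\Big(x_i^\nu+x_i^{1/2}+\frac{t_i}\alpha\Big)\le C\kappa\Big(1+\frac{4^{m'}}\alpha\Big).$$

Also $\|R(p,q)\|\le C4^{m'}\kappa$ by (2.20). Finally, (2.7) gives

$$\|R(p,q+1)\|\le\|R(p,q)\|+2\alpha\|AR(p,q)\|+C\alpha\kappa ,$$

and (2.18) follows.

*Step 4: completion of the induction.* Fix a position $j$ in the given copy of $K_m$. In (2.15), collect the terms of each completed unit into one error attached to its main step. By (2.18), this error is at most $C\kappa$ times the sum of the unit. Each entry $h_i$ outside the units produces an error of at most $Ch_i\kappa$. None of these errors is attached to a lead-in, so Lemma 2.5(iii) applies to all of them.

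The case where $j$ lies in the initial $K_0$ is settled already. Otherwise let $V_0$ be the word $B_l$ containing $j$. Suppose that $V_s$ has been defined and that $j$ lies beyond its first leaf. Then $j$ lies in a subword

$$V_{s+1}=Z_{m(\ell,s)}W(\ell-1,1-a,s+1).$$

The part of $V_s$ before $V_{s+1}$ consists of one damping word and the complete word $W(\ell-1,a,s)$.

The weight is at least halved at each stage, so Lemma 2.4 gives $\sigma(V_s)\le C2^{-s}4^m$. By Lemma 2.5, each prefix of $V_{s+1}$ has norm at most

$$\max\{1,\ \varphi_{m(\ell,s)}(1+3\cdot4^\ell z)\}\le4^{\ell-m(\ell,s)}\le C2^{s/2}.$$

In the same way, the prefixes of $V_0$ have norm at most $C$.

The errors before $V_0$ reach its beginning without growth, and contribute at most $C4^m\kappa$ at position $j$. The errors in $V_s$ before $V_{s+1}$ reach the beginning of $V_{s+1}$ without growth, and contribute at most $C2^{-s/2}4^m\kappa$. These bounds are summable in $s$.

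In the last word $V_s$, the position $j$ lies in the first damping word or the first leaf. By (2.17) or (2.18), this word contributes at most $(\Lambda/3+C)4^m\kappa$. Altogether, $\|R(p,j)\|\le(\Lambda/3+C)4^m\kappa$. A large enough $\Lambda$ proves (2.16).

*Step 5: conclusion.* Apply (2.16) to the shortest initial word $K_m$ that contains position $r$. If $m\ge1$, then $4^{m-1}\le T$, so $\|R(0,r)\|\le C\eta$. If $m=0$, the same bound follows from (2.8).

Put $\psi=\min\{1,tz\}$. Lemmas 2.4 and 2.5(ii), or (2.8) when $m=0$, give $\|S_{0,r}\|\le1-c\psi$. The first row of $S_{0,r}-I$ has norm at most $\min\{2,e^{2tz}-1\}\le C\psi$, by (2.7). Hence

$$\|\Pi_+(G_r-G_0)\|^2\le C\big(\|\xi_0\|^2-\|S_{0,r}\xi_0\|^2\big)+C\eta^2\le C\big(\|\xi_0\|^2-\|\xi_r\|^2\big)+C\eta .$$

Together with (2.14), this proves (2.12). □

We now return to the method, under a stronger smoothness assumption.

**Assumption 2.7** *The function $f$ is twice continuously differentiable, $f_*=\inf f>-\infty$, and for some $L,M>0$ and all $x,\tilde x$,*

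$$\|\nabla^2f(x)\|\le L,\qquad\|\nabla^2f(x)-\nabla^2f(\tilde x)\|\le M\|x-\tilde x\|^\nu .$$

**Theorem 2.8** *Let Assumption 2.7 hold. Let a method (1.2) with Property (M), for instance the original PRP or CD method, use line search (C) with $\tau\le1/L$. Put $\Delta=f(x_1)-f_*$. If $\|g_k\|>\varepsilon>0$ for $k=1,\dots,N$, then*

$$N\le\frac C{\sqrt\tau}\left(\frac{\sqrt\Delta}{\varepsilon}+\Delta\,M^{\frac1{2+2\nu}}\,\varepsilon^{-\frac{4+3\nu}{2+2\nu}}\right).\tag{2.23}$$

*These iterations use at most $CN$ evaluations of $f$ and $g$. The constant $C$ depends only on $\lambda,\delta,\theta,\nu$.*

**Proof** Divide the $N$ iterations into cycles, of which the last may be incomplete. For a cycle with $r$ iterations and $\gamma=\|\bar g\|>\varepsilon$, call $\tau\gamma r^2$ its *size*.

All gradient norms in the cycle lie in $[\gamma/2,2\gamma]$. Its steps are $-\tau h_i'D_k$, where $h_i'=h_i$ except possibly for $i=r$. By (2.5), $h_r'\ge c$. Together with (2.6), this shows that the last search backtracks at most $C(1+\log r)$ times, which proves the assertion on evaluations.

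By (2.6), all iterates and trial points of the cycle lie within $C$ times its size of its first point. By (1.4), (2.5) and (2.6), the cycle reduces $f$ by at least $c\tau\gamma^2r^2$. Consequently

$$\text{the sizes of all the cycles add up to at most }C\Delta/\varepsilon.\tag{2.24}$$

Let $\eta_0>0$ be a small constant, and take $\rho>0$ with $M\rho^{1+\nu}\le\eta_0\varepsilon$. We claim that any run of consecutive cycles of total size at most $\rho$ contains at most

$$C\sqrt{\rho/(\tau\varepsilon)}\tag{2.25}$$

iterations.

We first show that every complete cycle of the run changes the gradient by at least $\theta_1\gamma$. This is clear unless the cycle ends by backtracking. In that case, let $s$ be the last rejected displacement at its last iteration $k$, and put $\hat y=g(x_k+s)-g_k$. Since $\|s\|\le C\rho$, Taylor's formula gives

$$\|g_{k+1}-g_k-\lambda\hat y\|\le C\eta_0\gamma,$$

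$$\big|f(x_k+s)-f(x_k)-g_k^Ts-\tfrac12\hat y^Ts\big|\le C\eta_0\gamma\|s\| .$$

By (2.4), $-g_k^Ts\ge0.9\|g_k\|\|s\|$. Since $\theta\le1-\delta$ and $\eta_0$ is small, the inequality $\|\hat y\|\le\theta\|g_k\|$ would imply that $s$ passes both tests. So $\|\hat y\|>\theta\|g_k\|$, and

$$\|g_{k+1}-g_k\|\ge\lambda\theta(1-\theta_1)\gamma-C\eta_0\gamma\ge3\theta_1\gamma .$$

As $\|g_k-\bar g\|\le\theta_1\gamma$, we get $\|g_{k+1}-\bar g\|\ge\theta_1\gamma$.

Let $H$ be the Hessian at the first point of the run. Put $A=\tau H$, and use the corresponding form $\Psi$ throughout the run. In a given cycle, let $\bar H_i$ be the mean Hessian on the $i$-th step, and put $E_i=\tau(\bar H_i-H)$. By (2.4), the gradients and the vectors $w_k$, divided by $\gamma$, satisfy (2.10) and the norm bounds of Lemma 2.6. Moreover,

$$\|E_i\|\le C\tau M\rho^\nu,\qquad\|E_i-E_j\|\le C\tau M\,[\tau\gamma(h_i+\dots+h_j)]^\nu .$$

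Thus the lemma applies with $T=C\rho/(\tau\gamma)$ and $\eta=CM\rho^{1+\nu}/\gamma\le C\eta_0$. For small $\eta_0$, every complete cycle of the run therefore increases $\Psi(g_k,w_k)$ by at least $c\gamma^2$.

At the start of a cycle, $|\Psi(g_k,w_k)|\le2\gamma^2$. Since $\Psi$ increases from each cycle of the run to the next, at most $C$ cycles can have $2^j\varepsilon<\gamma\le2^{j+1}\varepsilon$, for any given $j\ge0$. Each of them has $r\le\sqrt{\rho/(2^j\tau\varepsilon)}$. Summing over $j$ proves (2.25).

Now group the cycles greedily into runs of total size at most $\rho$, letting each cycle of size greater than $\rho$ form its own group. Any two successive groups have total size greater than $\rho$. By (2.24), there are at most $C(1+\Delta/(\varepsilon\rho))$ groups. A cycle of size $\rho'>\rho$ has at most $(\rho'/\rho)\sqrt{\rho/(\tau\varepsilon)}$ iterations. Hence (2.24) and (2.25) give

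$$N\le C\sqrt{\frac\rho{\tau\varepsilon}}\Big(1+\frac\Delta{\varepsilon\rho}\Big).$$

The choice $\rho=\min\{\Delta/\varepsilon,\ (\eta_0\varepsilon/M)^{1/(1+\nu)}\}$ yields (2.23). □

The same line search gives an accelerated linear rate for gradient-dominated functions, and in particular for strongly convex ones.

**Corollary 2.9** *In the setting of Theorem 2.8, suppose that $\|g(x)\|^2\ge2\mu(f(x)-f_*)$ on the level set, where $\mu>0$. For $0<\varepsilon<\|g_1\|$, an iterate with $\|g_k\|\le\varepsilon$ is reached after at most*

$$\frac C{\sqrt{\tau\mu}}\log\frac{2\|g_1\|}\varepsilon+\frac{C}{\mu\sqrt\tau}\big(M\|g_1\|^\nu\big)^{\frac1{2+2\nu}}$$

*iterations.*

**Proof** The proof of (2.23) applies from the start of any cycle, with $\Delta$ measured there. Let $k_j$ be the first index with $\|g_{k_j}\|\le\varepsilon_j=2^{-j}\|g_1\|$. The cycle containing iteration $k_j$ starts with a gradient norm of at most $2\varepsilon_j$, and hence with $\Delta\le2\varepsilon_j^2/\mu$. Applying (2.23) with tolerance $\varepsilon_{j+1}$ gives

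$$k_{j+1}-k_j\le\frac C{\sqrt{\tau\mu}}+\frac C{\mu\sqrt\tau}(M\varepsilon_j^\nu)^{\frac1{2+2\nu}} .$$

It remains to sum over $j$. □

## 3. Some Discussions

With $\tau=1/L$ and $\nu=1$, the leading term of (2.23) is $\Delta L^{1/2}M^{1/4}\varepsilon^{-7/4}$. By [18], no deterministic line search for these methods can have a smaller dimension-free exponent in the number of evaluations. For $\nu<1$ the exponent equals that of [14], and we make no claim about its optimality. Theorem 2.3 needs no information about $f$, but Theorem 2.8 needs an upper bound for $L$. We have not removed this requirement.

The Fletcher-Reeves and Hestenes-Stiefel methods are not covered. For the first, $\zeta_k=k$ as long as the iterates remain in a region where $f$ is linear, so Property (M) fails. For the second, no line search can succeed under Assumption 2.1 alone: if $n=1$ and $f(x)=e^{-x}$, every nonzero first step gives $d_2=0$ and $g_2\ne0$.

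Finally, the results are theoretical. The acceleration comes from the trial stepsizes rather than from conjugacy, and line search (C) does not terminate finitely on quadratic functions. The constant $\omega$ supplied by our proof is very small, so the constant in (2.23) is very large. It remains open whether the same bound can be attained with constants of practical size.
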